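# Request Distances in One-dimensional Service Networks with Renewal Users and Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of users to capacitated servers on a line. Users and servers form independent stationary renewal processes, capacities are i.i.d., supply exceeds demand on average, and inter-server distances have finite variance. Panigrahy et al. computed the expected request distance of the unidirectional Move to Right (MTR) policy when one of the two processes is Poisson. We remove both the Poisson assumption and the restriction to one direction. The MTR distance is distributed as the supremum of a sawtooth process, and the optimal bidirectional expected distance is the expected supremum of the running median of the same process. We prove that MTR is within a factor of 6 of every stationary policy in the increasing convex order, at every load. For Poisson users and unit capacities, the ratio of the optimal mean to the MTR mean lies in $[1-2/\pi,\,1/2]$ for every inter-server distribution, and both ends are sharp. For general inputs with finite variances, not all zero, this ratio tends to $1-2/\pi$ in heavy traffic. Finally, equal spacing is optimal among renewal server placements of a given density.

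## I. Introduction

Vehicles on a street, roadside computing units and storage nodes in a convoy all provide service along a line. Each server can accept only a few users, so a user often cannot be given the closest one. The distance from a user to its server, called the *request distance*, determines delay and transmission energy. A designer needs to know how it depends on the placement of servers, their capacities and the allocation policy.

Panigrahy et al. [1] analyzed policies that send every request to the right, such as Move to Right (MTR). Their main result gives the expected request distance when either the users or the servers are Poisson. For two general renewal processes they conjectured a heavy traffic formula. They also gave an algorithm for the optimal bidirectional allocation, whose expected distance they studied by simulation. The extended version [2] keeps the Poisson assumption and the conjecture.

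In this paper both processes are renewal and requests may travel in either direction. Under the assumptions of Section III-A, our contributions are as follows.

1. Exact expressions in terms of one sawtooth process $Z$.
   - The MTR distance has the law of $\sup_{t\ge0} Z(t)$ (Theorem 1).
   - The optimal expected distance is the expected supremum of the running median of $Z$ (Theorem 2).
2. Comparisons that hold at every load.
   - MTR is within a factor of 6 of every stationary policy in the increasing convex order, and hence in every $L^p$ norm (Theorem 3).
   - For Poisson servers the factor improves to 4, and the optimal mean is at most half the MTR mean (Theorem 4).
   - For Poisson users and unit capacities, the ratio of the optimal mean to the MTR mean has the sharp bounds $1-2/\pi$ and $1/2$ (Theorem 5).
3. Heavy traffic asymptotics of both policies when the variances are finite and not all zero. These include the conjecture of [1] (Theorem 6).
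4. A proof that equal spacing is the best renewal placement of servers, as the experiments in [1] suggested (Theorem 7).

Section II reviews related work and Section III sets up the model. Sections IV and V treat unidirectional and bidirectional allocation, and Section VI compares them. Section VII discusses heavy traffic and server placement, and Section VIII concludes. Three lemmas are proved in the Appendix.

## II. Related Work

*Queues with Autonomous Service:* MTR is a queue whose service epochs continue while it is empty. For unit capacities, Theorem 1 is the decomposition of Gelenbe and Iasnogorodski [3] and Doshi [4]. Once this is noticed, the conjecture of [1] follows from Kingman's heavy traffic theorem. Borovkov [5] studies autonomous service with batches, and we claim no priority for Theorem 1 as a statement about queues. Our main results are those on bidirectional allocation and its comparison with MTR.

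*Random Matching with Excess Supply:* For independent uniform points with unit capacities, Akbarpour et al. [6], Kanoria [7] and Balkanski et al. [8] obtain orders of magnitude for optimal and greedy costs. Zhai et al. [9] give approximate formulas for the optimal cost. We know of no earlier exact expression, or comparison uniform in the load and the distributions, for general renewal inputs with capacities.

*Level Decompositions:* Splitting a matching problem on the line into alternating chains goes back to Karp and Li [10]. See [11] for a recent use with Poisson processes of equal intensity. Solving monotone regression level by level, and the role of medians in its $L^1$ form, are also classical [12]. We combine these ideas with Palm calculus. The proof of Theorem 5 uses standard fluctuation identities and a boundary form of Littlewood's subordination argument [17].

## III. Technical Preliminaries

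### A. User and server spatial distributions

Users $\cdots<r_0\le 0<r_1<\cdots$ and servers $\cdots<s_0\le 0<s_1<\cdots$ form independent stationary renewal processes on $\mathbb R$. This is the steady state version of the model in [1].

The inter-user distance $Y>0$ has mean $1/\lambda$, and the inter-server distance $X>0$ has mean $1/\mu$. The capacities $C_j$ are i.i.d. copies of a positive integer variable $C$ with finite mean $\bar c$, independent of all locations. **Throughout the paper we assume**
$$\rho:=\lambda/\mu<\bar c,\qquad \mathbb E[X^2]<\infty .$$
We write $F_X^*(q)=\mathbb E[e^{-qX}]$, and likewise for other variables. Lebesgue measure is denoted by $|\cdot|$.

Let $R(x)$ and $S(x)$ be the number of users and the total capacity in $(0,x]$. For $x<0$ they are minus the corresponding amounts in $(x,0]$. Almost surely no user coincides with a server.

The distances $V=s_1$ and $V'=-s_0$ each have density $\mu\mathbb P(X>v)$ and mean $\mu\mathbb E[X^2]/2$. By stationarity, $\mathbb P(V>x,V'>x)=\mathbb P(V>2x)$. Hence the distance from a typical user to its nearest server has the law of $V/2$.

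### B. Allocation policies

A *stationary policy* $P$ allocates every user, respects the capacities, and is jointly stationary with the users and servers. It may be randomized and may use the whole configuration. Let $D_i$ be the request distance of user $i$. The distance $D^P$ of a typical user is defined by
$$\mathbb E\sum_{r_i\in(0,L]}f(D_i)=\lambda L\,\mathbb E[f(D^P)],\qquad f\ge 0. \tag{1}$$

- **MTR:** Users are processed from left to right, and each takes the first free unit of capacity on its right. The steady state is the limit as the starting point tends to $-\infty$. We put $d_M=\mathbb E[D^M]$.
- **Optimal Matching:** We put $d_{\rm opt}=\inf_P\mathbb E[D^P]$, the infimum being over stationary policies.

### C. The sawtooth process

Give server $j$ a mark $T_j$, the sum of $C_j$ fresh independent copies of $Y$. Let $Z$ be the right-continuous process on $\mathbb R$ that has $Z(0)=0$, rises at unit speed, and falls by $T_j$ at $s_j$. It has stationary increments. Since $\mathbb E[T]=\bar c/\lambda>\mathbb E[X]$, we have $Z(t)\to\mp\infty$ as $t\to\pm\infty$.

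With $X_j=s_{j+1}-s_j$, define
$$U_n=\sum_{j=1}^n(X_j-T_j),\qquad W=\max_{n\ge0}U_n .$$
The peaks of $Z$ on $(0,\infty)$ have heights $V+U_n$, $n\ge 0$, and $V$ is independent of the walk. By the theorems of Spitzer and of Kiefer and Wolfowitz [13], $\mathbb E[W]=\sum_{n\ge1}\mathbb E[U_n^+]/n<\infty$.

The *running median* of $Z$ and its suprema are
$$m(t)=\sup\{h:\ |\{Z\ge h\}\cap[0,t]|>t/2\},\qquad M_\ell=\sup_{0<t\le \ell}m(t),\qquad M=\sup_{t>0}m(t).$$
Note that $0\le M_\ell\le M\le V+W$.

## IV. Unidirectional General Matching

**Theorem 1.** *The distance $D^M$ has the law of $\sup_{t\ge0}Z(t)=V+W$. In particular,*
$$d_M=\frac{\mu\,\mathbb E[X^2]}{2}+\sum_{n\ge1}\frac{\mathbb E[U_n^+]}{n}. \tag{2}$$

*Proof.* Place the typical user at $r_0=0$. The user gaps are then i.i.d., and the servers remain stationary and independent of them.

Number the units of capacity from left to right, and let $\nu(i)$ be the first unit to the right of $r_i$. MTR gives user $i$ the unit $\eta(i)=\max\{\eta(i-1)+1,\nu(i)\}$. As the starting point recedes, $\eta(0)$ increases to $\sup_{i\ge0}(\nu(-i)+i)$. So for $x\ge0$, we have $D^M>x$ exactly when $(r_{-i},x]$ contains at most $i$ units for some $i\ge0$.

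Relabel the servers in $(-\infty,x]$ from right to left. In law, they lie at $x-V,\ x-V-X_1,\dots$ and have capacities $C_1,C_2,\dots$. Put $n_j=C_1+\dots+C_j$.

The condition above holds exactly when $(r_{-n_j},x]$ contains at most $j$ servers for some $j\ge0$. In one direction, take $i=n_j$. In the other, let $j$ be the number of servers in $(r_{-i},x]$ and note that $n_j\le i$.

Now $-r_{-n_j}=T_1+\dots+T_j$, with i.i.d. terms distributed as in Section III-C. The condition therefore reads $V+U_j\ge x$ for some $j$. Since $V$ has a density, its probability is $\mathbb P(V+W>x)$. ∎

**Remark 1.** Formula (2) requires neither a Poisson process nor bounded capacities.

## V. Bidirectional Allocation Policies

Let $\mathrm{OPT}_L$ be the least total distance needed to serve the users in $(0,L]$ when all servers are available. Allowing both directions replaces the running maximum in Theorem 1 by the running median.

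**Theorem 2.** *An optimal stationary policy exists, and*
$$d_{\rm opt}=\lim_{L\to\infty}\frac{\mathbb E[\mathrm{OPT}_L]}{\lambda L}=\mathbb E\Big[\sup_{t>0}m(t)\Big]. \tag{3}$$

We need three lemmas. The first converts the integer levels of $R-S$ into real levels of $Z$.

**Lemma 1.** *For $k\in\mathbb Z$ let $Z_k(x)=x-(r_{k+S(x)}-r_k)$. For every real $b$,*
$$R(x-b)-S(x)\ge k\iff Z_k(x)\ge r_k+b .$$
*Moreover, for every measurable $F\ge0$,*
$$\mathbb E\sum_kF(r_k,Z_k)=\lambda\int_{\mathbb R}\mathbb E[F(h,Z)]\,dh .$$

*Proof.* Both inequalities say that $r_{k+S(x)}\le x-b$.

For the second claim, condition on the servers and apply the Campbell–Mecke formula [14] to the users. It replaces the sum over $r_k$ by $\lambda\int dh$, and replaces $(r_{k+i}-r_k)_{i\in\mathbb Z}$ by a two-sided walk with i.i.d. steps $Y$. The process $Z_k$ then falls at $s_j$ by a sum of $C_j$ steps. Different servers use disjoint steps, so this process has the law of $Z$. ∎

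For measurable $E^-,E^+\subset\mathbb R$, define
$$\Gamma(E^-,E^+)=\inf_t\big(|E^-\cap(-\infty,t)|+|E^+\cap(t,\infty)|\big), \tag{4}$$
$$\mathcal M(E^-,E^+)=\{x\in E^-:\ |E^+\cap(x,y)|>|E^-\cap(x,y)|\text{ for some }y>x\}.$$

**Lemma 2.** *(a) If $E^-$ and $E^+$ are bounded, then*
$$\Gamma(E^-,E^+)\ge\big|\{x\in E^-:\ |E^-\cap(-\infty,x)|\le|E^+\cap(x,\infty)|\}\big| .$$
*(b) Let $E^-$ and $E^+$ be finite unions of intervals. Suppose that they partition a compact interval, or that they partition $\mathbb R$ with $E^+$ bounded above and $E^-$ bounded below. Then $\Gamma(E^-,E^+)=|\mathcal M(E^-,E^+)|$.*

*Proof.* See Appendix A. ∎

Write $\Gamma_L$ for $\Gamma$ applied after intersecting both sets with $[0,L]$. For $a\ge0$ put
$$\gamma_a(L)=\int_{\mathbb R}\mathbb E\big[\Gamma_L(\{Z<h-a\},\{Z\ge h+a\})\big]\,dh .$$

**Lemma 3.** *Every allocation of the users in $(0,L]$ satisfies $\mathbb E\sum_{r_i\in(0,L]}(D_i-a)^+\ge\lambda\gamma_a(L)$.*

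*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* **Lower bound.** Use Lemma 2(b) to write $\gamma_0(L)$ as an integral over $x\in[0,L]$ and $h$. A pair $(x,h)$ contributes when $h>Z(x)$ and $Z\ge h$ on more than half of some interval $[x,y]\subset[0,L]$. By stationarity of increments, the measure of the set of such $h$ has the law of $M_{L-x}$. Hence
$$\frac{\gamma_0(L)}{L}=\frac1L\int_0^L\mathbb E[M_\ell]\,d\ell\longrightarrow\mathbb E[M]. \tag{5}$$
By Lemma 3 and (1), every stationary policy $P$ satisfies
$$\lambda\gamma_0(L)\le\mathbb E[\mathrm{OPT}_L]\le\lambda L\,\mathbb E[D^P].$$
It remains to find a stationary policy with mean $\mathbb E[M]$.

**Construction.** Let $E_k=\{R-S\ge k\}$. Since $R(x)-S(x)\to\mp\infty$ as $x\to\pm\infty$, the boundary of $E_k$ is a finite *chain* of the form server, user, server, …, user, server. Each user belongs to exactly one chain, and server $j$ belongs to exactly $C_j$ chains.

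The function minimized in $\Gamma(E_k^c,E_k)$ has slope $-1$ on $E_k$ and slope $+1$ elsewhere. Its leftmost minimizer is therefore a server of the chain. Omit that server from the chain and pair the remaining points consecutively. The pairs on its left span intervals of $E_k^c$, and those on its right span intervals of $E_k$. Their total length is thus $\Gamma(E_k^c,E_k)$.

Doing this for every $k$ allocates all users and respects all capacities. A translation only relabels the chains, so the resulting policy $P$ is stationary.

**Cost.** We use the mass transport principle: if every chain carries a mass, then the mean mass per unit length is the same for all translation-covariant ways of placing these masses on the line.

Give chain $k$ the mass $\Gamma(E_k^c,E_k)$. We may place it on the users of the chain according to their request distances. By Lemma 2(b), we may also spread it over $\mathcal M(E_k^c,E_k)$ with unit density. Therefore, by Lemma 1,
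$$\lambda\mathbb E[D^P]=\mathbb E\sum_k\mathbf 1\{0\in\mathcal M(E_k^c,E_k)\}=\lambda\int_{\mathbb R}\mathbb P\big(0\in\mathcal M(\{Z<h\},\{Z\ge h\})\big)\,dh=\lambda\mathbb E[M].\qquad∎$$

**Corollary 1.** *Both $d_M$ and $d_{\rm opt}$ equal their values in the network with the same servers, unit capacities and inter-user distance $T=Y_1+\dots+Y_C$.*

*Proof.* The two networks have the same sawtooth process. ∎

## VI. Comparison of Allocation Policies

### A. General requests and general servers

A running median can lie far below a running maximum on a given path. For renewal inputs, however, the loss from using one direction is bounded by an absolute constant. The bound covers every increasing convex cost, such as a power law for transmission energy.

**Theorem 3.** *For every stationary policy $P$ and every nondecreasing convex $f:[0,\infty)\to[0,\infty)$,*
$$\mathbb E[f(D^M/6)]\le\mathbb E[f(D^P)].$$
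*In particular, $\|D^M\|_p\le6\|D^P\|_p$ for all $p\ge1$, and $d_M/6\le d_{\rm opt}\le d_M$.*

*Proof.* Fix $a\ge0$. For $h>0$ define the event
$$\mathcal E_h=\big\{\,|\{x<0:Z(x)<h\}|\le|\{x>0:Z(x)\ge h+2a\}|\,\big\}.$$
Let $\mathcal E_{h,\ell}$ be the same event with the second set restricted to $(0,\ell]$. That set is bounded, so $\mathcal E_{h,\ell}$ increases to $\mathcal E_h$ as $\ell\to\infty$.

Apply Lemma 2(a) inside $\gamma_a(L)$, and at the point $x$ write the level as $Z(x)+a+h$. Removing the restriction to $[0,L]$ on the left of $x$ can only shrink the set in that lemma. Stationarity of increments then gives
$$\gamma_a(L)\ge\int_0^L\!\!\int_0^\infty\mathbb P(\mathcal E_{h,\ell})\,dh\,d\ell .$$
Divide by $L$ and let $L\to\infty$. Lemma 3 and (1) yield
$$\mathbb E[(D^P-a)^+]\ge\int_0^\infty\mathbb P(\mathcal E_h)\,dh. \tag{6}$$

To bound $\mathbb P(\mathcal E_h)$, define for $t\ge0$
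$$\zeta(t)=Z(V+t)-V,\qquad \zeta'(t)=-Z(-V'-t)-V'.$$
Each process begins with a fall of size $T$, rises for a time $X$, and continues with independent falls and rises. Apart from their values at jump times they have the same law. Moreover $(V,V')$, $\zeta$ and $\zeta'$ are independent.

Let $O(b)=|\{\zeta\ge-b\}|$, and define $O'(b)$ from $\zeta'$ in the same way. The left side of the inequality in $\mathcal E_h$ equals
$$V'+O'(h+V').$$

Condition on $(V,V')$. Let $n\ge0$ be the first index with $V+U_n>2h+2a+V'$, and suppose that it is finite. Since $Z$ rises at unit speed, it spends time at least $h+V'$ above $h+2a$ before this peak. After the peak it evolves as a fresh copy $\zeta''$ of $\zeta$, started more than $h+V'$ above the level $h+2a$. So the right side of the inequality in $\mathcal E_h$ is at least
$$V'+O''(h+V').$$

The variables $O'(h+V')$ and $O''(h+V')$ are conditionally i.i.d. The second is therefore at least the first with probability at least $1/2$, and
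$$\mathbb P(\mathcal E_h)\ge\tfrac12\,\mathbb P(W+V-V'>2h+2a).$$
The difference $V-V'$ is centered and independent of $W$. By (6) and Jensen's inequality,
$$\mathbb E[(D^P-a)^+]\ge\tfrac14\mathbb E[(W-2a)^+]\ge\mathbb E[(W/4-a)^+].$$

No user is served closer than its nearest server, so we also have $\mathbb E[(D^P-a)^+]\ge\mathbb E[(V/2-a)^+]$. Finally,
$$\frac{V+W}{6}=\frac13\cdot\frac V2+\frac23\cdot\frac W4 .$$
Convexity and Theorem 1 give $\mathbb E[(D^M/6-a)^+]\le\mathbb E[(D^P-a)^+]$. Every $f$ in the statement is a constant plus a positive mixture of the functions $(x-a)^+$, which completes the proof. ∎

### B. General requests and Poisson servers

**Theorem 4.** *Let the servers be Poisson, and let $\theta_0$ be the positive root of $\theta=\mu(1-\mathbb E[F_Y^*(\theta)^C])$. Then $D^M$ is exponential with rate $\theta_0$, Theorem 3 holds with 4 in place of 6, and*
$$\frac1{4\theta_0}\le d_{\rm opt}\le\frac1{2\theta_0}.$$

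*Proof.* Now $Z$ is a Lévy process without upward jumps. For $q\ge0$, let $\theta_q$ be the positive root of $\theta-\mu+\mu F_T^*(\theta)=q$. Let $\sigma_h$ be the hitting time of $h>0$, and let $Q=|\{t>0:Z(t)\ge0\}|$. We use the standard identities [15, Chs. VI–VII]
$$\mathbb E[e^{-q\sigma_h};\sigma_h<\infty]=e^{-h\theta_q},\qquad \mathbb E[e^{-qQ}]=\theta_0/\theta_q. \tag{7}$$
The second is Sparre Andersen's identity combined with the transform of the time of the supremum. Taking $q=0$ in the first shows that $\sup_{t\ge 0} Z(t)$ is exponential with rate $\theta_0$.

The left side of the inequality in $\mathcal E_h$ is independent of $(Z(t))_{t\ge0}$ and has the law of $|\{t>0:Z(t)\ge-h\}|$. If $\sigma_{2h+2a}<\infty$, the right side is at least an independent copy of this variable. Thus $\mathbb P(\mathcal E_h)\ge\frac12\mathbb P(D^M>2h+2a)$. By (6),
$$\mathbb E[(D^P-a)^+]\ge\mathbb E[(D^M/4-a)^+].$$
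This gives the factor 4 and the lower bound on $d_{\rm opt}$.

If $M>h$, then $\sigma_h$ is finite and is smaller than the total time subsequently spent above $h$. That time is an independent copy $Q'$ of $Q$. Comparing transforms in (7) shows that the measure $\theta_0\int_0^\infty\mathbb P(\sigma_h\in\cdot\,)\,dh$ on $[0,\infty)$ is the law of $Q$. Hence
$$d_{\rm opt}\le\int_0^\infty\mathbb P(\sigma_h<Q')\,dh=\frac{\mathbb P(Q<Q')}{\theta_0}\le\frac1{2\theta_0}.\qquad∎$$

**Remark 2.** For Poisson users and constant capacity $c$, the value $d_M=1/\theta_0$ agrees with [1, Sec. V-A]. The normalization constant printed in [1, Sec. VI-B] does not reduce to that result at $c=1$, so the expression there differs from ours.

### C. Poisson requests and general servers

Let the users be Poisson and let $C=1$. By Theorem 1 and the Pollaczek–Khinchine formula, $d_M=\mathbb E[V]/(1-\rho)$.

Let $\beta$ be the busy period transform of the M/G/1 queue with arrival rate $\lambda$ and service time $X$. For $\operatorname{Re}q\ge0$ put $\Phi(q)=q+\lambda-\lambda\beta(q)$. The busy period equation [13] says that
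$$\Phi(q)-\lambda+\lambda F_X^*(\Phi(q))=q. \tag{8}$$

**Theorem 5.** *For Poisson users and unit capacities,*
$$d_{\rm opt}=d_M-\frac{1-\rho}{\pi\rho}\,I,\qquad I=\int_0^\infty\log\frac{\theta}{(1-\rho)\operatorname{Im}\Phi(i\theta)}\,\frac{d\theta}{\theta^2}, \tag{9}$$
*and*
$$1-\frac2\pi\le\frac{d_{\rm opt}}{d_M}\le\frac12 .$$
*For each fixed law of $X$, the ratio tends to $1/2$ as $\lambda\downarrow0$ and to $1-2/\pi$ as $\lambda\uparrow\mu$.*

*Proof.* **The typical chain.** Each chain in the proof of Theorem 2 omits one server. By mass transport, the chains have intensity $\mu-\lambda$, and
$$\lambda d_{\rm opt}=(\mu-\lambda)\,\mathbb E[\Gamma],$$
where $\Gamma$ is the cost of a typical chain.

Whether a server is the first point of its chain depends only on the configuration to its left. After moving the origin to a typical first server, we therefore see fresh server gaps and fresh Poisson users on the right. On $[0,\infty)$ the level set of the chain is $\{R-S\ge1\}=\{\xi>0\}$, where
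$$\xi(x)=X_1+\dots+X_{R(x)}-x. \tag{10}$$

The process $\xi$ stays nonpositive for a time $A_1$, then stays positive for a time $B_1$, and then restarts from zero. Let $N$ be the number of completed cycles, and put $B=B_1+\dots+B_N$. By (4),
$$\Gamma=B-\max_{0\le j\le N}\Sigma_j,\qquad \Sigma_j=\sum_{l\le j}(B_l-A_l).$$

**One cycle.** The hitting time $\tau_x$ of $-x$ by $\xi$ has transform $e^{-x\Phi(q)}$ and mean $x/(1-\rho)$.

Reversing time on $[0,t]$ turns the event $\{A_1>t\}$ into the event that $\xi(t)$ is a running minimum. While at its minimum, $\xi$ descends at unit speed. Hence
$$\mathbb P(A_1>t,\,-\xi(t)\in dx)\,dt=\mathbb P(\tau_x\in dt)\,dx .$$
Jumps occur at rate $\lambda$, and a jump of size $X>x$ from $-x$ lands at $X-x>0$. So for $\operatorname{Re}p,\operatorname{Re}q\ge0$,
$$K(p,q):=\mathbb E[e^{-pA_1-qB_1};N\ge1]=\lambda\,\mathbb E\int_0^Xe^{-x\Phi(p)-(X-x)\Phi(q)}\,dx .$$
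Thus $K$ is symmetric and $K(0,0)=\rho$. For $p\ne q$, equation (8) gives
$$1-K(p,q)=\frac{p-q}{\Phi(p)-\Phi(q)}.$$

It follows that $\mathbb P(N\ge n)=\rho^n$. Given $N$, the steps of $\Sigma$ are i.i.d. and symmetric, with characteristic function $K(i\theta,-i\theta)/\rho$. Also
$$F_B^*(q)=\frac{1-\rho}{1-K(0,q)}=\frac{(1-\rho)\Phi(q)}{q},\qquad \mathbb E[B]=\frac{\rho\,\mathbb E[V]}{(1-\rho)^2}=\frac{\rho\,d_M}{1-\rho}. \tag{11}$$

**The mean.** For a walk with i.i.d. steps, Kac's formula [13] gives $\mathbb E\max_{0\le j\le n}\Sigma_j=\sum_{j=1}^n\mathbb E[\Sigma_j^+]/j$. We also use
$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\theta x}{\theta^2}\,d\theta. \tag{12}$$
By the symmetry of the steps and Tonelli's theorem,
$$\mathbb E\max_{0\le j\le N}\Sigma_j=\frac1\pi\int_0^\infty\sum_{n\ge1}\frac{\rho^n-K(i\theta,-i\theta)^n}{n}\,\frac{d\theta}{\theta^2}=\frac1\pi\int_0^\infty\log\frac{1-K(i\theta,-i\theta)}{1-\rho}\,\frac{d\theta}{\theta^2}=\frac I\pi .$$
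This proves (9). By (11), it can be rewritten as
$$\frac{d_{\rm opt}}{d_M}=1-\frac{I}{\pi\mathbb E[B]},\qquad I=-\int_0^\infty\log\operatorname{Re}F_B^*(i\theta)\,\frac{d\theta}{\theta^2}. \tag{13}$$

**The bounds.** The inequality $-\log x\ge1-x$ and (12) give $I\ge\frac\pi2\mathbb E[B]$, so the ratio is at most $1/2$. Also $d_{\rm opt}\ge\mathbb E[V]/2=(1-\rho)d_M/2$, which gives the limit as $\lambda\downarrow0$. The two remaining claims follow from (13) and the next lemma. ∎

**Lemma 4.** *In the setting of Theorem 5, $I\le2\mathbb E[B]$. For each fixed law of $X$, $I/\mathbb E[B]\to2$ as $\lambda\uparrow\mu$.*

*Proof.* See Appendix C. ∎

## VII. Discussion of General Networks

### A. Heavy traffic limit

**Theorem 6.** *Fix the laws of $X$, $C$ and $\lambda Y$, all with finite variance, and let $\lambda\uparrow\mu\bar c$. Put*
$$\epsilon=\frac{\bar c}{\lambda}-\frac1\mu,\qquad \sigma^2=\lim_{\lambda\uparrow\mu\bar c}\Big(\operatorname{Var}X+\bar c\operatorname{Var}Y+\frac{\operatorname{Var}C}{\lambda^2}\Big).$$
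*If $\sigma^2>0$, then*
$$d_M\sim\frac{\sigma^2}{2\epsilon},\qquad d_{\rm opt}\sim\Big(1-\frac2\pi\Big)\frac{\sigma^2}{2\epsilon}.$$

*Proof.* The steps $X-T$ have mean $-\epsilon$, variance tending to $\sigma^2$, and uniformly integrable squares. Under these conditions, Kingman's theorem [13, Sec. X.7] states that $\epsilon W/\sigma^2$ converges in law to an exponential variable of mean $1/2$, and that the means converge. With Theorem 1 this proves the first claim. It also shows that $\epsilon(V+W)/\sigma^2$ is uniformly integrable along every sequence $\epsilon\to0$. Hence so is $\epsilon M/\sigma^2$.

Put $n=\sigma^2/\epsilon^2$ and $Z^\epsilon(t)=\epsilon\sigma^{-2}Z(nt/\mu)$. By Donsker's theorem, $\epsilon\sigma^{-2}U_{\lfloor nt\rfloor}$ converges in law to $\mathcal B(t)-t$, where $\mathcal B$ is standard Brownian motion. Uniformly for bounded $t$, the interval $(0,nt/\mu]$ contains $nt+o(n)$ servers, and the largest gap meeting it is $o(\sqrt n)$ in probability. So $Z^\epsilon$ has the same limit, uniformly on compact intervals.

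For fixed $\ell$, the functional $M_\ell$ is 1-Lipschitz in the uniform norm on $[0,\ell]$. Therefore $M_\ell(Z^\epsilon)$ converges in law to its Brownian counterpart.

We next remove the cutoff. If $Z^\epsilon\le0$ on $[\ell,\infty)$, then its running median satisfies $m(t)\le\max\{0,m(\ell)\}$ for $t>\ell$, so $M(Z^\epsilon)=M_\ell(Z^\epsilon)$.

Let $j=\lfloor n\ell/2\rfloor$. With probability tending to one, peak $j$ occurs before scaled time $\ell$. The supremum of $Z$ from that peak onward is $V+U_j+W'$, where $W'$ is an independent copy of $W$. After scaling, this converges in law to $\mathcal B(\ell/2)-\ell/2$ plus an independent exponential variable. Consequently
$$\lim_{\ell\to\infty}\limsup_{\epsilon\to0}\mathbb P\big(M(Z^\epsilon)\ne M_\ell(Z^\epsilon)\big)=0 .$$

Thus $\epsilon M/\sigma^2=M(Z^\epsilon)$ converges in law to the supremum of the running median of $\mathcal B(t)-t$. By uniform integrability and Theorem 2, $d_{\rm opt}/d_M$ tends to a constant that does not depend on the input laws. Theorem 5 identifies this constant as $1-2/\pi$. ∎

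**Remark 3.** For $C=1$ we have $\epsilon=(1-\rho)/\lambda$. The first claim is then Conjecture 1 of [1], in the sense tested there: the ratio of its two sides tends to one.

### B. Server placement and capacity variability

We write $\le_{cx}$ for the convex order.

**Theorem 7.** *Suppose two networks as in Section III-A satisfy $X\le_{cx}X'$, $Y\le_{cx}Y'$ and $C\le_{cx}C'$. Then $d_M\le d_M'$ and $d_{\rm opt}\le d_{\rm opt}'$. In particular, equal spacing minimizes both means among renewal server placements of a given density. Constant capacity minimizes both among capacity laws with a given integer mean.*

*Proof.* The convex order is preserved by random sums of nonnegative i.i.d. terms [16, Sec. 3.A], so $T\le_{cx}T'$. The claim for $d_M$ follows from (2).

For a bounded function $z$ on $[0,L]$, let $\Delta_L(z)$ be its $L^1$ distance from the cone of nonincreasing functions. This is a convex functional of $z$. We claim that
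$$\Delta_L(z)=\int_{\mathbb R}\Gamma_L(\{z<h\},\{z\ge h\})\,dh. \tag{14}$$
For nonincreasing $g$ we have $\int_0^L|z-g|=\int|\{z\ge h\}\triangle\{g\ge h\}|\,dh$, and $\{g\ge h\}$ is an initial interval. This gives "$\ge$".

Conversely, the function minimized at level $h$ has derivative $1-2\cdot\mathbf 1\{z(t)\ge h\}$, which is nondecreasing in $h$. Its smallest minimizer $t_h\in[0,L]$ is therefore nonincreasing in $h$. The function $g(x)=\sup\{h:t_h>x\}$ then attains equality in (14).

By (5) and (14), $d_{\rm opt}=\lim_L\mathbb E[\Delta_L(Z)]/L$. Given the server locations, $Z$ is affine on $[0,L]$ in finitely many independent marks $T_j$. Replacing these one at a time by copies of $T'$ cannot decrease the expectation.

To change $X$, we may assume $C=1$ by Corollary 1. With $j=1-k$, we have $x\in E_k$ exactly when $s_{j+R(x)}-s_j-x>-s_j$. Apply Lemma 1, then the Campbell–Mecke formula for the servers, and then (14). This gives
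$$\lambda\gamma_0(L)=\mathbb E\sum_k\Gamma_L(E_k^c,E_k)=\mu\,\mathbb E[\Delta_L(\xi)].$$
Here $\xi$ is defined by (10), with $R$ now the renewal user count. Given the users, $\xi$ is affine in independent copies of $X$, so the same replacement argument applies. ∎

## VIII. Conclusion

In the renewal model of Section III, one sawtooth process describes both MTR and the optimal policy, through its maximum and its running median respectively. This gives comparisons at every load, heavy traffic limits under finite variances, and a rule for server placement.

Two questions remain open. The best constant in Theorem 3 lies between $\pi/(\pi-2)\approx2.75$ and 6, and we have not determined it. We have also reduced (3) to an explicit integral only for Poisson users with unit capacities.

## IX. Appendix

### A. Proof of Lemma 2

(a) Fix $t$ and consider the set on the right side of the inequality. Its points to the left of $t$ lie in $E^-\cap(-\infty,t)$. Its points $x>t$ lie in $E^-$ and satisfy $|E^-\cap(t,x)|\le|E^+\cap(t,\infty)|$, so their total measure is at most $|E^+\cap(t,\infty)|$. Add the two bounds and minimize over $t$.

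(b) In the second case, restricting to a large enough interval changes neither side. So assume that the sets partition $[0,L]$.

Put $g(t)=|E^+\cap(0,t)|-|E^-\cap(0,t)|$. The expression minimized in (4) equals $|E^+|-g(t)$. Hence
$$\Gamma(E^-,E^+)=|E^-|-\big(\max g-g(L)\big).$$
The function $x\mapsto\max_{[x,L]}g$ is continuous and piecewise linear. Apart from finitely many points, its slope is $-1$ on $E^-\setminus\mathcal M$ and $0$ elsewhere. Thus $|E^-\setminus\mathcal M|=\max g-g(L)$, and the claim follows. ∎

### B. Proof of Lemma 3

Count only users in $(0,L]$. Let $n^+(y)$ be the number with $r_i\le y-a$ whose server lies in $(y,\infty)$. Let $n^-(x)$ be the number with $r_i>x+a$ whose server lies in $(-\infty,x]$. Then
$$\int_{\mathbb R}(n^-+n^+)=\sum_{r_i\in(0,L]}(D_i-a)^+ .$$

Put $G^+(y)=R(y-a)-S(y)$ and $G^-(x)=R(x+a)-S(x)$. Take $0\le x<y\le L$. At most $S(y)-S(x)$ of the users in $(x+a,y-a]$ are served in $(x,y]$. Each of the others is counted by $n^-(x)$ or $n^+(y)$. Therefore
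$$G^+(y)-n^+(y)\le G^-(x)+n^-(x). \tag{15}$$
This also holds when $y-a\le x+a$, since then $G^+(y)\le G^-(x)$.

For $k\in\mathbb Z$, let $t_k=\inf\{x\in[0,L]:G^-(x)+n^-(x)<k\}$, with $t_k=L$ if the set is empty. For points of $[0,L]$ we have two observations.

- If $x<t_k$ and $G^-(x)<k$, then $G^-(x)<k\le G^-(x)+n^-(x)$. This holds for at most $n^-(x)$ values of $k$.
- If $y>t_k$ and $G^+(y)\ge k$, then (15) gives $G^+(y)-n^+(y)<k\le G^+(y)$. This holds for at most $n^+(y)$ values of $k$.

Taking $t=t_k$ in (4) and summing over $k$ gives
$$\sum_k\Gamma_L(\{G^-<k\},\{G^+\ge k\})\le\int_0^L(n^-+n^+).$$
By Lemma 1, the two sets are $\{Z_k<r_k-a\}$ and $\{Z_k\ge r_k+a\}$, and the left side has expectation $\lambda\gamma_a(L)$. ∎

### C. Proof of Lemma 4

For $\operatorname{Re}q\ge0$ put
$$u=\Phi(q),\qquad b(u)=1-\mathbb E[e^{-uV}],\qquad \kappa=1+\frac{\rho}{1-\rho}\,b(u),\qquad w(q)=\kappa(\kappa-1).$$
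The function $w$ is continuous on the closed right half-plane and analytic inside it.

Since $\mathbb E[e^{-uV}]=\mu(1-F_X^*(u))/u$, equation (8) reads $q=(1-\rho)u\kappa$. By (11),
$$F_B^*(q)=\frac1\kappa,\qquad w(q)=q\,\mathbb E[B]\,\frac{b(u)}{u\,\mathbb E[V]}. \tag{16}$$
The last fraction tends to one as $u\to0$.

**Step 1: $w$ maps the open right half-plane into itself.** Let $\operatorname{Re}q>0$. Then $u=x+iy$ has $x>0$, and by conjugation we may assume $y\ge0$.

For a nonnegative, nonincreasing, integrable function $g$, we have $\int_0^\infty g(v)\sin(yv)\,dv\ge0$. Taking $g(v)=\mu e^{-xv}\mathbb P(X>v)$ gives $\operatorname{Im}b(u)\ge0$. Since $b(u)/u=\int_0^\infty e^{-uv}\mathbb P(V>v)\,dv$, taking $g(v)=e^{-xv}\mathbb P(V>v)$ gives $\operatorname{Im}(b(u)/u)\le0$.

Also $\operatorname{Re}b(u)>0$. Hence $0\le\arg\kappa\le\arg b(u)\le\arg u<\pi/2$, and
$$0\le\arg w(q)=\arg\kappa+\arg b(u)\le\arg\kappa+\arg u=\arg q<\pi/2 .$$

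**Step 2: a comparison function.** For $\operatorname{Re}z\ge0$ define
$$\varphi(z)=-\log\operatorname{Re}\frac{2}{1+\sqrt{1+4z}} .$$
The fraction has modulus at most one and argument in $[-\pi/4,\pi/4]$. So $\varphi$ is continuous, nonnegative and $O(\log(2+|z|))$. It is subharmonic, being a convex function of a positive harmonic function.

Because $\sqrt{1+4w}=2\kappa-1$, equations (13) and (16) give
$$I=\int_0^\infty\varphi(w(i\theta))\,\frac{d\theta}{\theta^2}.$$

For $\theta=\frac12\sinh s\cosh s$ we have $\sqrt{1+4i\theta}=\cosh s+i\sinh s$, and so $\varphi(i\theta)=\log\cosh s$. Integration by parts yields
$$\int_0^\infty\varphi(i\theta)\,\frac{d\theta}{\theta^2}=\int_0^\infty\frac{2\,ds}{\cosh^2s}=2. \tag{17}$$

**Step 3: subordination.** Let $H$ be the Poisson integral of the boundary values of $\varphi$. The Phragmén–Lindelöf principle and the logarithmic growth bound give $\varphi\le H$.

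By Step 1, $H\circ w$ is nonnegative and harmonic, and it is continuous up to the boundary. It therefore dominates the Poisson integral of its own boundary values. For real $q>0$ we have $w(q)>0$, and so
$$\frac{2q}{\pi}\int_0^\infty\frac{\varphi(w(i\theta))}{q^2+\theta^2}\,d\theta\le H(w(q))=\frac{2w(q)}{\pi}\int_0^\infty\frac{\varphi(i\theta)}{w(q)^2+\theta^2}\,d\theta\le\frac{4w(q)}{\pi}.$$
Divide by $2q/\pi$ and let $q\downarrow0$. Monotone convergence and (16) give $I\le2\mathbb E[B]$.

**Step 4: the limit.** Fix $\theta>0$ and take $q=i\theta/\mathbb E[B]$. Since $|F_B^*(q)|\le1$, equation (11) gives
$$|u|\le\frac{\theta(1-\rho)}{\rho\,\mathbb E[V]},$$
which tends to zero as $\lambda\uparrow\mu$. So $w(q)\to i\theta$ by (16). Fatou's lemma and (17) now give
$$\liminf_{\lambda\uparrow\mu}\frac{I}{\mathbb E[B]}=\liminf_{\lambda\uparrow\mu}\int_0^\infty\varphi\big(w(i\theta/\mathbb E[B])\big)\,\frac{d\theta}{\theta^2}\ge2 .$$
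Together with Step 3, this proves the lemma. ∎
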